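\documentclass[11pt, onecolumn]{article}
\usepackage[top=1in, bottom=1in, left=1.25in, right=1.25in]{geometry}
\usepackage{amsfonts,amsmath,amsthm,cite}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}

\begin{document}

\title{On the Recovery Staircase of $\ell_p$ Minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For a sensing matrix with $M$ rows, let $k_p^*$ be the largest sparsity level at which $\ell_p$ minimization recovers every signal. As a function of $p\in[0,1]$, it is known to be a descending staircase with steps of height one. This paper asks which staircases occur. We show that all of them do, but possibly at an exponential price. If the height is $K\ge4$ and consecutive steps are separated by a factor $1-\delta$, the worst-case number of rows lies between $2^{1/\delta}$ and $4K^22^{1/\delta}$. The lower bound comes from an inequality that links $k_p^*$ at three exponents and holds for every matrix. We then study the phase transition curves, that is, the limits of $k_p^*/M$. Every positive smooth curve with negative slope is such a limit up to a scale factor, at any undersampling ratio. For piecewise smooth curves we give a necessary and sufficient condition, which restricts only the convex corners.

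\textbf{Keywords:} Sparse recovery, $\ell_p$ minimization, null space constant, critical exponent, phase transition.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

Sparse recovery seeks a vector with few nonzero entries from measurements ${\bf y}={\bf Ax}$, where ${\bf A}\in\mathbb{R}^{M\times N}$ and $M<N$. A widely studied family of methods is
\begin{equation}\label{lpmin}
    \underset{\bf x}{\operatorname{argmin}}\ \sum_{i=1}^N|x_i|^p\ \ \textrm{subject to}\ \ {\bf Ax}={\bf y},
\end{equation}
with $0\le p\le1$ and the convention $0^0=0$. The choice $p=0$ gives the NP-hard search for the sparsest solution \cite{Natarajan1995}, and $p=1$ gives its convex relaxation \cite{Candes2005}. The exponents in between give up convexity in the hope of recovering more signals \cite{Chartrand2007,Foucart2009}. Whether they do so is decided by the null space $\mathcal{N}({\bf A})$.

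\begin{definition}
Let $z_{[1]}\ge z_{[2]}\ge\cdots$ be the magnitudes of the entries of $\bf z$, followed by zeros. The null space constant and the recovery level of $\bf A$ are
\begin{equation*}
    \gamma(\ell_p,{\bf A},k)=\max_{{\bf z}\in\mathcal{N}({\bf A})\setminus\{{\bf 0}\}}\frac{\sum_{i\le k}z_{[i]}^p}{\sum_{i>k}z_{[i]}^p},\qquad
    k_p^*({\bf A})=\max\{k\ge0:\gamma(\ell_p,{\bf A},k)<1\}.
\end{equation*}
\end{definition}

Every $k$-sparse signal is the unique solution of \eqref{lpmin} for its own measurements if and only if $k\le k_p^*({\bf A})$, and $k_p^*({\bf A})$ is non-increasing in $p$ \cite{Gribonval2007}. Chen and Gu \cite{Chen2015} proved that the null space constant is continuous in $p$ and strictly increasing in $k$ where it is finite. They deduced that $p\mapsto k_p^*({\bf A})$ is a right-continuous staircase whose steps all have height one. Other works bound the best possible level at a given exponent \cite{Chartrand2008,Foucart2010}, estimate exponents below which $\ell_p$ and $\ell_0$ minimization agree \cite{Sun2012,Wang2015}, or study the thresholds of Gaussian matrices \cite{Wang2011,Stojnic2013}. To our knowledge, the inverse question has not been asked: which staircases come from a matrix, and how large must the matrix be?

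In this paper, we answer the question at two scales. For individual steps, the restrictions of \cite{Chen2015} are the only ones, although a narrow step beside a wide one can force exponentially many rows. When the recovery level is proportional to $M$, new restrictions appear, and we determine them exactly for piecewise smooth curves of negative slope. For example, the broken line through $(1/2,1)$ with slope $-J<0$ on the left and slope $-1$ on the right is a phase transition curve, up to scale, if and only if $J<e$.

\section{Main Contribution}
\label{sec:contribution}

Our necessary conditions involve the number of rows and not the number of columns. This is due to the following lemma. It is the analogue for $p<1$ of the vertex argument in linear programming. We use it only as a tool and claim no novelty for it.

\begin{lemma}\label{lem_sparse}
Suppose $0<p<1$ and $k>k_p^*({\bf A})$. Then some nonzero ${\bf z}\in\mathcal{N}({\bf A})$ with at most $M+1$ nonzero entries satisfies $\sum_{i\le k}z_{[i]}^p\ge\sum_{i>k}z_{[i]}^p$.
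\end{lemma}

\begin{proof}
See Section~\ref{ssec:lem}.
\end{proof}

The first theorem concerns three exponents $q<p<r$. If little is gained by lowering the exponent from $r$ to $p$, then the further gain from $p$ to $q$ is limited as well.

\begin{theorem}\label{thm_three}
Suppose $0<q<p<r\le1$, and put $k=k_p^*({\bf A})+1$ and $\mu=(p-q)/(r-p)$. Let $d$ and $j$ be positive integers with $2d+j\le k$. If $k_r^*({\bf A})\ge k-d$ and $k_q^*({\bf A})\ge k+j$, then
\begin{equation}\label{three}
    j\Big(1-\frac{2d}{k+1-j}\Big)^{\frac{q}{r-p}}<\max\{1,\mu\}\,d\bigg[\Big(\frac{M}{2d}\Big)^{1-\frac qp}-1\bigg]+\frac{\mu dk}{k-2d}.
\end{equation}
\end{theorem}

\begin{proof}
See Section~\ref{ssec:three}.
\end{proof}

\begin{remark}
The term involving $M$ is essentially attained. Let $\mathcal{N}({\bf A})$ be spanned by a vector with $2(k-d)$ entries equal to $1$ and $n>2d$ entries equal to $(2d/n)^{1/p}$, so that $M=n+2(k-d)-1$. Then $k_1^*({\bf A})\ge k-d$ and $k_p^*({\bf A})=k-1$, while $k_q^*({\bf A})\ge k+j$ whenever $j<d[(n/2d)^{1-q/p}-1]$.
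\end{remark}

Next we prescribe all the steps at once.

\begin{definition}
A staircase of height $K$ is a function $\kappa(p)=L+\#\{k:p_k>p\}$ on $[0,1]$, where $0\le L\le K$ are integers and $1\ge p_{L+1}>\cdots>p_K>0$. It is $\delta$-separated if $p_{k+1}\le(1-\delta)p_k$ for $L<k<K$. A matrix $\bf A$ realizes it if $k_p^*({\bf A})=\kappa(p)$ for all $p\in[0,1]$.
\end{definition}

\begin{theorem}\label{thm_stair}
Suppose $K\ge1$ and $0<\delta<1$.
\begin{itemize}
    \item[1)] Every $\delta$-separated staircase of height $K$ is realized by a matrix with at most $4K^22^{1/\delta}$ rows.
    \item[2)] If $K\ge4$, some $\delta$-separated staircase of height $K$, with only two steps, is not realized by any matrix with fewer than $2^{1/\delta}$ rows.
\end{itemize}
\end{theorem}

\begin{proof}
See Section~\ref{ssec:stair}.
\end{proof}

\begin{remark}
Every staircase is $\delta$-separated for some $\delta$, so the description of $k_p^*({\bf A})$ in \cite{Chen2015} is complete if the size of $\bf A$ is unrestricted. Our building blocks have a null space spanned by one piecewise constant vector. Such matrices were used by Davies and Gribonval \cite{Davies2009}, and in Example~1 of \cite{Wang2011} to separate two exponents. The additional requirement here is that the block responsible for one step must leave all the other steps in place.
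\end{remark}

\begin{remark}
A narrow step is cheap by itself. The null vector $(202^2,1,\ldots,1)\in\mathbb{R}^{401}$ gives a matrix with $400$ rows, $k_{0.5}^*=99$ and $k_{0.499}^*\ge101$. Suppose we also ask for $k_1^*=99$. Such a matrix still exists by Theorem~\ref{thm_stair}. However, \eqref{three} with $k=100$ and $d=j=1$ gives $(M/2)^{0.002}>1.9779$, so it has more than $10^{148}$ rows.
\end{remark}

We now pass to the regime in which the recovery level is proportional to the number of measurements.

\begin{definition}
A function $f$ is a threshold curve if there are matrices ${\bf A}_n\in\mathbb{R}^{M_n\times N_n}$ with $M_n\to\infty$ such that $k_p^*({\bf A}_n)/M_n\to f(p)$ for every $p\in(0,1]$.
\end{definition}

A threshold curve is non-increasing. In contrast to a staircase, a positive threshold curve can have a plateau only at its left end.

\begin{theorem}\label{thm_flat}
Suppose $f$ is a threshold curve with $f(1)>0$. If its right derivative at some $p\in(0,1)$ exists and equals zero, then $f$ is constant on $(0,p]$.
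\end{theorem}

\begin{proof}
See Section~\ref{ssec:flat}.
\end{proof}

\begin{remark}
Consequently $f$ is strictly decreasing outside a possibly empty initial plateau. In particular, if $\ell_q$ minimization has a higher threshold than $\ell_1$ minimization for one $q>0$, then so does $\ell_p$ minimization for every $p\in(0,1)$. Wang, Xu and Tang \cite{Wang2011}, building on \cite{Dwork2007}, proved strict decrease for Gaussian matrices with $M/N\to1$ by differentiating a half-mass condition. Our proof applies the same differentiation to a limit of extremal null vectors, and needs no assumption on the ensemble.
\end{remark}

Finally, we characterize the shapes of threshold curves. Call a continuous function $f:[0,1]\to(0,\infty)$ \emph{regular} if $[0,1]$ is a union of finitely many closed intervals on each of which $f$ is $C^2$ with $f'<0$. A point $p\in(0,1)$ is a \emph{convex corner} if the ratio of one-sided slopes $J(p)=f'(p^-)/f'(p^+)$ exceeds $1$. For $J>1$, define the barrier
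\begin{equation*}
    \phi_{p,J}(r)=f(p)\cdot
    \begin{cases}
        1+\frac12\big(J-J^{r/p}\big), & 0\le r\le p,\\[2pt]
        \frac12\big(1+J^{1-r/p}\big), & p\le r\le1.
    \end{cases}
\end{equation*}

\begin{theorem}\label{thm_curve}
For a regular function $f$, the following are equivalent.
\begin{itemize}
    \item[1)] $cf$ is a threshold curve for some $c>0$.
    \item[2)] At every convex corner $p$, either (a) $f\le\phi_{p,J'}$ on $[p,1]$ for some $J'>J(p)$, or (b) $f\le\phi_{p,J(p)}$ on $[0,1]$.
    \item[3)] For every $\omega\in(0,1)$ and all sufficiently small $c>0$, $cf$ is the threshold curve of a sequence of matrices with $M_n/N_n\to\omega$.
\end{itemize}
\end{theorem}

\begin{proof}
See Section~\ref{ssec:curve}.
\end{proof}

\begin{remark}
Smooth pieces and concave corners are therefore unrestricted. For instance, the threshold curves of two ensembles with the same undersampling ratio can cross any given finite number of times. A convex corner has an effect at a distance: it forces $f(r)\le\frac12f(p)(1+J(p)^{1-r/p})$ at every $r>p$.
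\end{remark}

\begin{remark}
Consider the broken line of Section~\ref{sec:introduction} with $J>1$. To the right of $1/2$, the barrier $\phi_{1/2,J'}$ is convex with initial slope $-\log J'$. Hence (a) holds exactly when $J<e$, and (b) fails when $J>e$. When $J=e$, the left half of the line is tangent to a strictly concave barrier, so (b) fails again.
\end{remark}

\section{Proofs}
\label{sec:proof}

Problem \eqref{lpmin} splits over the blocks of a block diagonal matrix, so
\begin{equation}\label{block}
    k_p^*(\operatorname{diag}({\bf A},{\bf B}))=\min\{k_p^*({\bf A}),k_p^*({\bf B})\}.
\end{equation}

\subsection{Proof of Lemma~\ref{lem_sparse}}
\label{ssec:lem}

\begin{proof}
Since $k>k_p^*({\bf A})$, there is a set $S$ with $\#S\le k$ such that
\[
    \alpha=\max_{{\bf z}\in\mathcal{N}({\bf A})\setminus\{{\bf 0}\}}\frac{\sum_{i\in S}|z_i|^p}{\sum_i|z_i|^p}\ge\frac12.
\]
Take a maximizer $\bf z$ whose support $T$ is as small as possible, and suppose $\#T\ge M+2$. Then some null vector $\bf h$ supported in $T$ is not a multiple of $\bf z$. For $i\in T$, put $u_i=h_i/z_i$ and $c_i=(\alpha-1_S(i))|z_i|^p$, so that $\sum_ic_i=0$. The definition of $\alpha$, applied to $t{\bf z}-{\bf h}$, gives
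\[
    G(t):=\sum_{i\in T}c_i|t-u_i|^p\ge0\qquad(t\in\mathbb{R}).
\]
On the other hand, as $R\to\infty$,
\[
    \int_{-R}^RG(t)\,dt=\sum_{i\in T}c_i\frac{(R+u_i)^{p+1}+(R-u_i)^{p+1}-2R^{p+1}}{p+1}=O(R^{p-1})\to0.
\]
Hence the continuous function $G$ vanishes identically. For any $i\in T$, the nonzero vector $u_i{\bf z}-{\bf h}$ is then a maximizer with smaller support, a contradiction.
\end{proof}

\subsection{Proof of Theorem~\ref{thm_three}}
\label{ssec:three}

\begin{proof}
Put $s=q/p$, $t=r/p$, $\nu=\max\{1,\mu\}$ and $\theta=1-2d/k>0$, and note that $\mu=(1-s)/(t-1)$. Take $\bf z$ from Lemma~\ref{lem_sparse}, and define
\[
    w_i=z_{[i]}^p,\qquad H(u)=\sum_{i\le k}w_i^u,\qquad T(u)=\sum_{k<i\le M+1}w_i^u.
\]
Scale $\bf z$ so that $H(1)=k$. Then $T(1)\le k$, $w_i\le1$ for $i\ge k$, and $H(t)\ge k$ by Jensen's inequality.

The first $k-d$ terms of $H(t)$ sum to at least $(1-d/k)H(t)$. Thus $k_r^*({\bf A})\ge k-d$ implies
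\begin{equation}\label{tailt}
    T(t)>\theta H(t)\ge k-2d.
\end{equation}
The quantities $Y=T(1)-T(t)$ and $Z=H(t)-H(1)$ are nonnegative, and \eqref{tailt} gives $Y+\theta Z<2d$. In particular,
\begin{equation}\label{YZ}
    Y<2d,\qquad Y+Z<2d/\theta.
\end{equation}

First, we bound $T(s)-H(s)$ from above. Convexity of $H$ gives $H(1)-H(s)\le\mu Z$. For the tail, we claim that if $0\le w\le1$ and $y=w-w^t$, then
\begin{equation}\label{pointwise}
    w^s-w\le\nu(y^s-y)+\mu y.
\end{equation}
We may assume $0<w<1$. With $u=w^{t-1}$ we have $y=w(1-u)$ and $y^s-y\ge y(w^{s-1}-1)=y(u^{-\mu}-1)$. It is therefore enough that
\[
    u^{-\mu}-1\le(1-u)\big[\nu(u^{-\mu}-1)+\mu\big].
\]
For $\mu\le1$ this reads $u^{1-\mu}\le(1-\mu)u+\mu$, and for $\mu>1$ it reads $1-u^\mu\le\mu(1-u)$. Both are cases of Bernoulli's inequality, so \eqref{pointwise} holds.

Let $y_i=w_i-w_i^t$ for $k<i\le M+1$, so that $\sum_iy_i=Y$. Apply H\"older's inequality to these numbers together with one extra value $1$ carrying weight $2d-Y$. The total weight is at most $M+1-k+2d\le M$, and we obtain
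\[
    \sum_iy_i^s+(2d-Y)\le M^{1-s}(2d)^s.
\]
Summing \eqref{pointwise} and using $T(1)\le H(1)$ and \eqref{YZ}, we get
\begin{equation}\label{upper}
    T(s)-H(s)\le\nu\big[M^{1-s}(2d)^s-2d\big]+2\mu d/\theta.
\end{equation}

Second, we bound $T(s)-H(s)$ from below. Since $k_q^*({\bf A})\ge k+j$,
\begin{equation}\label{lower}
    T(s)-H(s)>2\sum_{k<i\le k+j}w_i^s\ge2jw_{k+j}^s.
\end{equation}
Let $W=\sum_{k<i<k+j}w_i\le j-1$. By \eqref{tailt},
\[
    k-2d<T(t)\le W+w_{k+j}^{t-1}(k-W)\le j-1+w_{k+j}^{t-1}(k+1-j).
\]
Hence $w_{k+j}^{t-1}>1-2d/(k+1-j)>0$. Since $s/(t-1)=q/(r-p)$, combining this with \eqref{upper} and \eqref{lower} yields \eqref{three}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm_stair}}
\label{ssec:stair}

\begin{proof}
1) Let $m=\lceil K2^{1/\delta}\rceil$. For each $L<k\le K$ we construct a matrix ${\bf A}_k$, with one row fewer than columns, such that
\begin{equation}\label{gadget}
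    k_{p_k}^*({\bf A}_k)<k\qquad\textrm{and}\qquad k_p^*({\bf A}_k)\ge\kappa(p)\ \textrm{ for all }p\in[0,1].
\end{equation}
Write $\rho=p/p_k$. If $\rho\ge1$, then $\kappa(p)\le k-1$. If $\rho<1$, then $\kappa(p)=k+j$ with $0\le j\le K-1$ and $\rho<(1-\delta)^j$.

For $k\ge2$, let $\mathcal{N}({\bf A}_k)$ be spanned by a vector with $2k-2$ entries equal to $1$ and $2m$ entries equal to $m^{-1/p_k}$. Half the sum of the $p$th powers of its entries is $k-1+m^{1-\rho}$. Its $l$ largest entries contribute at most $l$, with equality for $l=k$. So level $k$ fails at $p_k$, level $k-1$ is recovered for every $p$, and level $k+j$ is recovered if $m^{1-\rho}>j+1$. When $\rho<(1-\delta)^j$, this last inequality is clear for $j=0$. For $j\ge1$ we have $\rho<1/(1+j\delta)$, and therefore
\[
    (j+1)^{\frac{1}{1-\rho}}<(j+1)^{1+\frac{1}{j\delta}}\le(j+1)2^{1/\delta}\le m.
\]

For $k=1$, use one entry equal to $1$ and $2m$ entries equal to $(2m)^{-1/p_1}$. Level $1+j$ is recovered if and only if $2m-2j>(2m)^\rho$. For $j=0$ this holds exactly when $\rho<1$. For $1\le j<K$ and $\rho<1-\delta$ it holds because $(2m)^{1-\delta}\le m\le2m-2j$. This proves \eqref{gadget}.

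Let $\mathcal{N}({\bf A}_{K+1})$ be spanned by the all-ones vector of length $2K+1$, so that $k_p^*({\bf A}_{K+1})=K$ for all $p$. At any $p$, every block has recovery level at least $\kappa(p)$. The block with index $k=\kappa(p)+1$ has level exactly $\kappa(p)$, since either $k=K+1$ or $p\ge p_k$. By \eqref{block}, $\operatorname{diag}({\bf A}_{L+1},\ldots,{\bf A}_{K+1})$ realizes $\kappa$. It has at most $K(2K-2+2m)+2K\le4K^22^{1/\delta}$ rows.

2) Take $L=K-2$, $p_{K-1}=p<1/2$ and $p_K=(1-\delta)p$. To any matrix realizing this staircase, apply Theorem~\ref{thm_three} with $k=K-1\ge3$, $r=1$ and $d=j=1$, and let $q$ increase to $(1-\delta)p$. This gives
\[
    (M/2)^\delta\ge1+3^{-p/(1-p)}-\frac{3\delta p}{1-p}.
\]
The right side tends to $2$ as $p\to0$. For small $p$ it exceeds $2^{1-\delta}$, and then $M>2^{1/\delta}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm_flat}}
\label{ssec:flat}

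\begin{proof}
A \emph{profile} is a non-increasing function $g:(0,\infty)\to[0,\infty)$ with bounded support and $0<\int g<\infty$. We call it \emph{admissible} if
\begin{equation}\label{adm}
    \int_0^{f(r)}g^r\le\int_{f(r)}^\infty g^r\qquad\textrm{for all }r\in(0,1],
\end{equation}
and \emph{tight at $p$} if equality holds for $r=p$. By monotonicity, the support of an admissible profile has length at least $2f(r)$ for every $r$.

First, we show that for each $p\in(0,1)$ there is an admissible profile that is tight at $p$. Apply Lemma~\ref{lem_sparse} to ${\bf A}_n$ with $k=k_p^*({\bf A}_n)+1$, scale the resulting vector so that $\|{\bf z}\|_1=M_n$, and put $g_n(u)=z_{[\lceil uM_n\rceil]}$. Then $\int g_n=1$, $g_n(u)\le1/u$, and $g_n$ vanishes beyond $2$. By Helly's selection theorem, a subsequence converges pointwise to a non-increasing $g$ with $g(u)\le1/u$ and $\int g\le1$.

Each $g_n$ satisfies \eqref{adm} with $k_r^*({\bf A}_n)/M_n$ in place of $f(r)$. Since $f(r)>0$, the right sides converge by bounded convergence. Fatou's lemma on the left then gives \eqref{adm} for $g$. For $r=1$ the right sides are at least $1/2$, so $\int g>0$. For $r=p$, the reverse inequality holds with $(k_p^*({\bf A}_n)+1)/M_n$ in place of $f(p)$. It passes to the limit because $u^{-p}$ is integrable on $(0,2]$. Thus $g$ is tight at $p$.

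Next, put $x=f(p)$, $\alpha=g(x^-)$ and $\beta=g(x^+)>0$. The function $D(r)=\int_x^\infty g^r-\int_0^xg^r$ is differentiable on $(0,1)$, because $g(u)\le1/u$ and $g$ has bounded support. Since $D(p)=0$,
\[
    I:=-D'(p)=\int_{\{g>0\}}g^p\,|\log(g/\beta)|.
\]
Condition \eqref{adm} says that $2\int_x^{f(r)}g^r\le D(r)$. Divide by $|r-p|$ and let $r\to p$ from either side. Whenever the corresponding one-sided derivative exists and is finite, we find
\begin{equation}\label{slopes}
    I\le2\alpha^p|f'(p^+)|,\qquad 2\beta^p|f'(p^-)|\le I.
\end{equation}
If $f'(p^+)=0$, then $I=0$. So $g$ equals $\beta$ almost everywhere on its support, which has length $2x$ by tightness. Hence $f(r)\le x$ for all $r$. As $f$ is non-increasing, it is constant on $(0,p]$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm_curve}}
\label{ssec:curve}

\begin{proof}
Clearly 3) implies 1). To derive 2) from 1), we may assume $c=1$. Let $p$ be a convex corner, put $J=J(p)$, and take $g$, $x$, $\alpha$, $\beta$ from Section~\ref{ssec:flat}. By \eqref{slopes}, $J\le(\alpha/\beta)^p$. Let $\E_H$ and $\E_T$ denote averages with weight $g^p$ over $(0,x)$ and $(x,\infty)$, and set
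\[
    \alpha'=\exp(\E_H\log g)\ge\alpha,\qquad\beta'=\E_Tg\le\beta,\qquad J'=(\alpha'/\beta')^p\ge J.
\]
For $r\in[p,1]$, monotonicity gives $\int_0^{f(r)}g^r\ge\frac{f(r)}{x}\int_0^xg^r$. By admissibility, tightness and Jensen's inequality,
\[
    \frac{2f(r)}{x}\le1+\frac{\E_Tg^{r-p}}{\E_Hg^{r-p}}\le1+\Big(\frac{\beta'}{\alpha'}\Big)^{r-p}.
\]
That is, $f\le\phi_{p,J'}$ on $[p,1]$. If $J'>J$, this is (a). If $J'=J$, then $\alpha'=\alpha$, $\beta'=\beta$ and $(\alpha/\beta)^p=J$. In that case $g$ equals $\alpha$ on $(0,x)$, equals $\beta$ on $(x,x+Jx)$, and vanishes beyond. For $r<p$, \eqref{adm} becomes
\[
    2x\alpha^r+2(f(r)-x)\beta^r\le x\alpha^r+Jx\beta^r,
\]
which is $f(r)\le\phi_{p,J}(r)$. Thus (b) holds.

It remains to derive 3) from 2). Steps 1--3 construct, for every $p$, an admissible profile that is tight at $p$. Placing many profiles in separate diagonal blocks would send $k_p^*/M$ to zero, so Steps 4 and 5 place them on shared coordinates.

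We use profiles of the following form. Let $p\in(0,1]$ and $\sigma\ge0$, and let $\Lambda\ge\sigma$ be a random variable with finitely many values. Let $g$ equal $1$ on a length $f(p)$ and, for each value $\lambda$ of $\Lambda$, equal $e^{-\lambda}$ on a further length $f(p)e^{\lambda p}\,\PP(\Lambda=\lambda)$. Then $\int g^{p+h}=f(p)(1+\E e^{-\Lambda h})$, and $g$ is tight at $p$. Since $g\le e^{-\sigma}$ beyond $f(p)$, it is admissible provided that
\begin{equation}\label{goal}
    \E e^{-\Lambda h}-1\ge F(p,\sigma,h)\qquad\textrm{for }-p\le h\le1-p,
\end{equation}
where
\[
    F(p,\sigma,h)=2\Big(\frac{f(p+h)}{f(p)}-1\Big)\cdot
    \begin{cases}1,&h\ge0,\\ e^{-\sigma(p+h)},&h<0.\end{cases}
\]
We shall satisfy \eqref{goal} with $\Lambda$ bounded uniformly in $p$. Below, $B_\tau$ is an independent Bernoulli variable with mean $\tau$, and $a=-2f'(p^+)/f(p)$, with the left derivative used at $p=1$.

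\medskip
\emph{Step 1: $p$ is a convex corner.} In case (b), the constant $\Lambda=\sigma=p^{-1}\log J(p)$ satisfies \eqref{goal}. In case (a), put $\sigma_1=p^{-1}\log J'$. Then $F\le e^{-\sigma_1h}-1$ for $h\ge0$, and so $a\ge\sigma_1$. Choose $\sigma$ and $b$ with
\[
    J(p)<e^{\sigma p}<J',\qquad\max\{\sigma,\ aJ(p)e^{-\sigma p}\}<b<a,
\]
and let $\Lambda=\sigma+\lambda B_\tau$ with $\tau=(b-\sigma)/\lambda$. The left side of \eqref{goal} is at least $-h\E\Lambda=-bh$. The right and left slopes of $F$ at $h=0$ are $-a$ and $-aJ(p)e^{-\sigma p}$. Hence \eqref{goal} holds for $|h|\le h_0$, where $h_0>0$ does not depend on $\lambda$. For $h\ge h_0$, the left side is at least $e^{-\sigma h}-1-\tau$, which exceeds $e^{-\sigma_1h}-1$ when $\lambda$ is large. For $h\le-h_0$, it is at least $\tau(e^{\lambda h_0}-1)$, which tends to infinity with $\lambda$. So \eqref{goal} holds for large $\lambda$. In both cases $\sigma>0$.

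\medskip
\emph{Step 2: $p$ is near a convex corner $p_*$.} Take $\sigma$ and $\Lambda$ from Step 1 at $p_*$, and put $\varphi(h)=\E e^{-\Lambda h}$ and $\epsilon=|p-p_*|$. Let $\iota(h)=\min\{\epsilon,|h|\}$ if $h(p-p_*)<0$, and $\iota(h)=0$ otherwise. In this step $\epsilon$ is sufficiently small, and all constants are independent of $p$ and $h$.

Near $p_*$, $f(r)$ is the sum of a function with Lipschitz derivative and $\zeta|r-p_*|$ for some $\zeta>0$. So there is $h_1>0$ such that, for $|h|\le h_1$,
\[
    f(p+h)-f(p)=f(p_*+h)-f(p_*)-2\zeta\iota(h)+O(\epsilon|h|).
\]
The remaining factors in $F$ are positive and change by $O(\epsilon)$. Using \eqref{goal} at $p_*$, we obtain constants $C,c_0>0$ with
\begin{equation}\label{near}
    F(p,\sigma,h)\le\varphi(h)-1+C\epsilon|h|-c_0\iota(h).
\end{equation}
For $|h|>h_1$ we have $F(p,\sigma,h)=F(p_*,\sigma,h+p-p_*)+O(\epsilon)\le\varphi(h)-1+O(\epsilon)$. After enlarging $C$, \eqref{near} therefore holds for all $h\in[-p,1-p]$.

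Let $C_1=(C+1)/\varphi(1)$, and shift to $\sigma'=\sigma-C_1\epsilon\ge0$ and $\Lambda'=\Lambda-C_1\epsilon$. For $h\ge0$ this raises $\varphi(h)$ by at least $(C+1)\epsilon h$ and leaves $F$ unchanged. For $h<0$ it changes both by $O(\epsilon|h|)$. Hence, for some $C_2>0$,
\begin{equation}\label{margin}
    \E e^{-\Lambda'h}-1-F(p,\sigma',h)\ge c_0\iota(h)+
    \begin{cases}\epsilon h,&h\ge0,\\-C_2\epsilon|h|,&h<0.\end{cases}
\end{equation}
Now replace $\Lambda'$ by $\Lambda'+\lambda B_\tau$, where $\lambda=\max\{C_2,C_2^2\}/c_0$, $\tau=b\epsilon/\lambda$, and $b>0$ is chosen below. This adds to the left side of \eqref{margin} the amount
\[
    \tau(e^{-\lambda h}-1)\,\E e^{-\Lambda'h}\ge
    \begin{cases}-b\epsilon\min\{h,1/\lambda\},&h\ge0,\\ b\epsilon(|h|+\lambda h^2/2),&h<0.\end{cases}
\]
Assume $\epsilon\le c_0/C_2$. If $p>p_*$, take $b=1$. The total is clearly nonnegative for $h\ge0$. It is nonnegative for $h<0$ because $c_0\min\{\epsilon,|h|\}+\epsilon\lambda h^2/2\ge C_2\epsilon|h|$. If $p<p_*$, take $b=C_2$. The total is clearly nonnegative for $h<0$. It is nonnegative for $h\ge0$ because $C_2\epsilon\min\{h,1/\lambda\}\le c_0\min\{\epsilon,h\}$. Thus \eqref{goal} can be met, with a uniform bound on $\Lambda$, throughout a neighborhood of $p_*$.

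\medskip
\emph{Step 3: $p$ lies outside these neighborhoods.} Within a fixed distance of $p$, the derivative $f'$ has only downward jumps and $f''$ is bounded. Moreover, $f$ is Lipschitz on $[0,1]$, with slopes bounded away from zero. So there are positive constants $a_0$, $a_1$, $C_3$, independent of $p$, with $a_0\le a\le a_1$ and
\[
    F(p,0,h)\le-ah+C_3h^2\ \textrm{ for all }h,\qquad F(p,0,h)\le-a_0h\ \textrm{ for }h\ge0.
\]
Take $\sigma=0$ and $\Lambda=\lambda B_{a/\lambda}$. The left side of \eqref{goal} is $a(e^{-\lambda h}-1)/\lambda$. If $\lambda h\ge a_1/a_0$, it is at least $-a_1/\lambda\ge-a_0h$. Otherwise, by Taylor's theorem, it is at least $-ah+\frac12a_0e^{-a_1/a_0}\lambda h^2$. One large $\lambda$ therefore works for all these $p$.

We have now obtained constants $v\in(0,1]$ and $R<\infty$ and, for each $p\in(0,1]$, an admissible profile $g_p$ that is tight at $p$. Each $g_p$ takes finitely many values, all in $\{0\}\cup[v,1]$. It equals $1$ on $(0,f(1))$ and vanishes beyond $R$.

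\medskip
\emph{Step 4: combining the profiles.} We use the span of independent symmetric variables with small supports, in the spirit of Rosenthal \cite{Rosenthal1970}. Fix $c>0$ so small that $\xi=cf(1)$ and $\eta=cR$ satisfy
\begin{equation}\label{small}
    \eta\le1/24,\qquad224\eta^2\le v\xi.
\end{equation}
This choice does not depend on the number $m$ of profiles. For $1\le j\le m$, let $X_j=\varepsilon_jg_{j/m}(U_j/c)$, where the $\varepsilon_j$ are random signs, the $U_j$ are uniform on $(0,1)$, and all are independent. Fix $p\in(0,1]$ and put $x=cf(p)$. For an event $S$ write $\chi_S=2\cdot1_S-1$, and define
\[
    \Psi_X(u)=\max_{\PP(S)\le u}\E\big[|X|^p\chi_S\big].
\]
Admissibility gives $\Psi_{X_j}(x)\le0$ and $2x\le\PP(X_j\ne0)\le\eta$. We claim that
\begin{equation}\label{pack}
    \Psi_X(x)\le0\qquad\textrm{for every }X=\textstyle\sum_jt_jX_j.
\end{equation}

Normalize so that $t_1=1=\max_j|t_j|$, relabeling if necessary. Then $V=\E X^2\ge\xi$ and $\E X^4\le3V^2+V$. As in the classical proof of Khintchine's inequality, H\"older's inequality gives
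\begin{equation}\label{holder}
    \E\big[|X|^p1_S\big]\le\PP(S)^{1-\frac p2}V^{\frac p2},\qquad\E|X|^p\ge V^{\frac p2}(3+1/V)^{-(1-\frac p2)}.
\end{equation}
Since $1-p/2\ge1/2$, the event $S$ carries at most a fraction $\sqrt{\PP(S)(3+1/V)}$ of $\E|X|^p$. As $3+1/V\le2/\xi$, every linear combination satisfies
\begin{equation}\label{quarter}
    \Psi_X(\xi/32)\le-\tfrac12\E|X|^p.
\end{equation}

We prove \eqref{pack} by induction on the number of nonzero coefficients, the case $X=0$ being trivial. Let $\PP(S)\le x$. If $V\ge8\eta$, then $\PP(S)(3+1/V)\le1/4$, and we are done. If $V<8\eta$, then \eqref{holder} gives $\E[|X|^p1_S]\le3\eta$, and we are done unless $\E|X|^p<6\eta$. In this last case, $Y=X-X_1$ satisfies $\E|Y|^p\le7\eta$.

Let $T=\{X_1\ne0\}$ and $u=\PP(S\setminus T)$. Subadditivity of $|\cdot|^p$ gives, pointwise,
\[
    |X|^p\chi_S\le|X_1|^p\chi_{S\cap T}+|Y|^p\chi_{S\setminus T}+2|Y|^p1_T.
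\]
We can enlarge $S\cap T$ inside $T$ by probability $u$ without exceeding probability $x$, and $|X_1|^p\ge v$ on $T$. So the first term has expectation at most $\Psi_{X_1}(x)-2uv\le-2uv$. Since $Y$ is independent of $T$,
\[
    \E\big[|X|^p\chi_S\big]\le-2uv+\Psi_Y(u)+2\eta\,\E|Y|^p.
\]
If $u\le\xi/32$, the right side is nonpositive by \eqref{quarter} applied to $Y$. Otherwise, $\Psi_Y(u)\le\Psi_Y(x)\le0$ by induction, and the right side is at most $-v\xi/16+14\eta^2\le0$ by \eqref{small}. This proves \eqref{pack}.

\medskip
\emph{Step 5: passing to matrices.} Fix $m$. The vector $(X_1,\ldots,X_m)$ takes finitely many values. Let ${\bf Z}_N\in\mathbb{R}^{N\times m}$ have these values as its rows, with frequencies converging to their probabilities as $N\to\infty$. For large $N$ it has rank $m$, so its column space is the null space of a matrix ${\bf A}_{m,N}$ with $N-m$ rows.

Let $\bf t$ be a unit vector and $X=\sum_jt_jX_j$. By \eqref{pack}, $\PP(X\ne0)\ge2x$, and hence $\Psi_X(u)<0$ for each fixed $u<x$. By compactness, $\Psi_X(u)$ is bounded away from zero uniformly in $\bf t$. The empirical law of the entries of ${\bf Z}_N{\bf t}$ converges to the law of $X$ in total variation, uniformly in $\bf t$, and all values are bounded by $\sqrt m$. Thus $k_p^*({\bf A}_{m,N})\ge\lfloor uN\rfloor$ for large $N$. If $p=j/m$ and $u>x$, tightness gives $\Psi_{X_j}(u)>0$, so the $j$th column of ${\bf Z}_N$ shows that $k_p^*({\bf A}_{m,N})\le uN$ for large $N$. Therefore
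\[
    \lim_{N\to\infty}\frac{k_{j/m}^*({\bf A}_{m,N})}{N-m}=cf(j/m)\qquad(1\le j\le m).
\]
Choose $N_m\ge m^2$ so that all $m$ ratios are within $1/m$ of their limits, and put ${\bf A}_m={\bf A}_{m,N_m}$ and $M_m=N_m-m$. By monotonicity in $p$ and continuity of $f$, this sequence has threshold curve $cf$.

Finally, fix $\omega\in(0,1)$. At any fixed aspect ratio, large Gaussian matrices allow $\ell_1$ recovery at a sparsity proportional to the number of rows \cite{Candes2005}. So there are $c_\omega>0$ and matrices ${\bf B}_m$ with $M_m$ rows and $\lceil(2/\omega-1)M_m\rceil$ columns such that $k_1^*({\bf B}_m)\ge c_\omega M_m$ for large $m$. If $cf(0)<c_\omega$, then by \eqref{block} the sequence $\operatorname{diag}({\bf A}_m,{\bf B}_m)$ has threshold curve $cf/2$, and its ratio of rows to columns tends to $\omega$. Since every sufficiently small $c$ is allowed, 3) follows.
\end{proof}

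\section{Conclusion}
\label{sec:conclusion}

This paper describes how the performance of $\ell_p$ minimization can depend on the exponent. Every descending staircase with unit steps is realized by some matrix, and for $\delta$-separated staircases of height $K\ge4$ the worst-case number of rows satisfies $\log_2M=1/\delta+O(\log K)$. When the recovery level is proportional to $M$, a plateau can occur only at the left end, and a regular curve occurs up to scale exactly when it respects the barriers at its convex corners. We have not determined the largest scale factor $c$ for a given shape and undersampling ratio, nor classified the threshold curves that are not regular. It would also be useful to know which curves remain possible for matrices of full spark.

\begin{thebibliography}{99}

\bibitem{Natarajan1995}
B.~K. Natarajan, ``Sparse approximate solutions to linear systems,'' \emph{SIAM J. Comput.}, vol.~24, no.~2, pp.~227--234, 1995.

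\bibitem{Candes2005}
E.~J. Cand\`es and T.~Tao, ``Decoding by linear programming,'' \emph{IEEE Trans. Inf. Theory}, vol.~51, no.~12, pp.~4203--4215, 2005.

\bibitem{Chartrand2007}
R.~Chartrand, ``Exact reconstruction of sparse signals via nonconvex minimization,'' \emph{IEEE Signal Process. Lett.}, vol.~14, no.~10, pp.~707--710, 2007.

\bibitem{Foucart2009}
S.~Foucart and M.-J. Lai, ``Sparsest solutions of underdetermined linear systems via $\ell_q$-minimization for $0<q\le1$,'' \emph{Appl. Comput. Harmon. Anal.}, vol.~26, no.~3, pp.~395--407, 2009.

\bibitem{Gribonval2007}
R.~Gribonval and M.~Nielsen, ``Highly sparse representations from dictionaries are unique and independent of the sparseness measure,'' \emph{Appl. Comput. Harmon. Anal.}, vol.~22, no.~3, pp.~335--355, 2007.

\bibitem{Chen2015}
L.~Chen and Y.~Gu, ``On the null space constant for $\ell_p$ minimization,'' \emph{IEEE Signal Process. Lett.}, vol.~22, no.~10, 2015. arXiv:1503.00426.

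\bibitem{Chartrand2008}
R.~Chartrand and V.~Staneva, ``Restricted isometry properties and nonconvex compressive sensing,'' \emph{Inverse Problems}, vol.~24, no.~3, 035020, 2008.

\bibitem{Foucart2010}
S.~Foucart, A.~Pajor, H.~Rauhut, and T.~Ullrich, ``The Gelfand widths of $\ell_p$-balls for $0<p\le1$,'' \emph{J. Complexity}, vol.~26, no.~6, pp.~629--640, 2010.

\bibitem{Sun2012}
Q.~Sun, ``Recovery of sparsest signals via $\ell^q$-minimization,'' \emph{Appl. Comput. Harmon. Anal.}, vol.~32, no.~3, pp.~329--341, 2012.

\bibitem{Wang2015}
C.~Wang, S.~Yue, and J.~Peng, ``When is $p$ such that $l_0$-minimization equals to $l_p$-minimization,'' arXiv:1511.07628, 2015.

\bibitem{Wang2011}
M.~Wang, W.~Xu, and A.~Tang, ``On the performance of sparse recovery via $\ell_p$-minimization $(0\le p\le1)$,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, no.~11, pp.~7255--7278, 2011.

\bibitem{Stojnic2013}
M.~Stojnic, ``Lifting $\ell_q$-optimization thresholds,'' arXiv:1306.3976, 2013.

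\bibitem{Davies2009}
M.~E. Davies and R.~Gribonval, ``Restricted isometry constants where $\ell^p$ sparse recovery can fail for $0<p\le1$,'' \emph{IEEE Trans. Inf. Theory}, vol.~55, no.~5, pp.~2203--2214, 2009.

\bibitem{Dwork2007}
C.~Dwork, F.~McSherry, and K.~Talwar, ``The price of privacy and the limits of LP decoding,'' in \emph{Proc. 39th ACM Symp. Theory of Computing}, 2007, pp.~85--94.

\bibitem{Rosenthal1970}
H.~P. Rosenthal, ``On the subspaces of $L^p$ $(p>2)$ spanned by sequences of independent random variables,'' \emph{Israel J. Math.}, vol.~8, pp.~273--303, 1970.

\end{thebibliography}

\end{document}
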